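\documentclass[a4paper,10pt]{amsart}
\usepackage{amsthm,amssymb,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\epsilon}
\newcommand{\size}{\mathrm{size}}
\newcommand{\depth}{\mathrm{depth}}
\newcommand{\cmplx}{\mathrm{cmplx}}
\newcommand{\slot}{{\,\cdot\,}}
\newcommand{\step}[2]{\par\smallskip\noindent\textbf{Step #1: (#2)}}

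\title[Optimal complexity for Hamilton-Jacobi operators]{The optimal parametric complexity of learning Hamilton-Jacobi solution operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The HJ-Net of Lanthaler and Stuart approximates the solution operator of a Hamilton-Jacobi equation in $d$ dimensions by passing samples of the initial datum through a learned Hamiltonian flow. For $C^r$ data and a $C^{r+1}$ Hamiltonian, a flow network of size about $\eps^{-(2d+1)/r}$ is known to give accuracy $\eps$ while the solution remains classical. Our first contribution is to determine the optimal exponent. At polylogarithmic depth it is $2d/(r+1)$ over all Hamiltonians, and $\max\{(2d-1)/(r+1),\,2d/(r+2)\}$ over convex (Tonelli) Hamiltonians. Both values are halved when the depth is unrestricted. The lower bound in the convex case is attained arbitrarily close to every smooth Tonelli Hamiltonian. Our second contribution is to show that, in the convex case, the same exponents hold for viscosity solutions at every time, after singularities have formed. Moreover, for every such Hamiltonian, the least complexity of an $\eps$-accurate operator of neural network-type is $\eps^{-d/r}$ up to logarithms, although the outputs are only Lipschitz continuous.
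\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

This paper determines how many parameters a ReLU neural operator needs in order to approximate the solution operator of a Hamilton-Jacobi (HJ) equation. We prove lower bounds, and we give constructions which attain their exponents both before and, for convex Hamiltonians, after the crossing of characteristics. Subsection \ref{ssec:lit} reviews earlier work and describes the results. Subsection \ref{ssec:org} is a guide to the rest of the paper.

\subsection{Context and Literature Review}\label{ssec:lit}

Lanthaler and Stuart \cite{LS} showed that an operator which is only known to be $C^r$ may require a neural operator of exponential size. This \emph{curse of parametric complexity} has since been complemented by lower bounds on the number of bits \cite{Lan} and of samples \cite{KLM}; see \cite{BFN} for a survey and \cite{LiuShen,WS} for recent developments. These results concern large classes of operators. They do not give the complexity of the solution operator of a particular equation.

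The second part of \cite{LS} shows that HJ equations on the $d$-dimensional torus escape the curse. The HJ-Net proposed there samples the initial datum and its gradient, applies a network $\Psi$ which imitates the characteristic flow, and fits a function to the resulting scattered data. For data in $C^r$ and a Hamiltonian in $C^{r+1}$, it reaches accuracy $\eps$ with $O(\eps^{-d/r})$ samples and
\[
\size(\Psi)=O\big(\eps^{-(2d+1)/r}\log\eps^{-1}\big),\qquad \depth(\Psi)=O(\log\eps^{-1});
\]
see \cite[Thm.~5.1]{LS}. Much deeper networks halve the exponent \cite[Rem.~5.5]{LS}. No lower bound is given for this problem. The construction also requires a classical solution, and its extension to viscosity solutions is posed as an open problem in \cite[Sects.~3.3 and 6]{LS}.

Several approaches to viscosity solutions are available, but their order does not grow with $r$. Monotone schemes \cite{CL} have low order. Min-plus methods \cite{AGL}, which are closely related to the network architectures of \cite{DLM}, write the solution as a minimum of simple functions, and in general about $\eps^{-d/2}$ paraboloids are needed \cite{GMQ}. The closest lower bounds that we know are those of Schaeffer \cite{Sch} for semilinear equations, which include a one-dimensional viscous HJ equation. To our knowledge, optimal exponents for the first-order equation have not been determined before, even for classical solutions.

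The first contribution of this paper is to find these exponents. Set
\begin{equation}\label{eq:kappa}
\kappa_0=\frac{2d}{r+1},\qquad \kappa_1=\max\Big\{\frac{2d-1}{r+1},\ \frac{2d}{r+2}\Big\}<\kappa_0 .
\end{equation}
Theorems \ref{thm:hjnet}, \ref{thm:enc} and \ref{thm:lower} give the following powers of $\eps^{-1}$.
\begin{center}\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c|c}
& bound in \cite{LS} & optimal, all $H$ & optimal, convex $H$\\
& (classical) & (classical) & (every time)\\ \hline
$\size(\Psi)$, polylog.\ depth & $(2d+1)/r$ & $\kappa_0$ & $\kappa_1$\\
$\size(\Psi)$, any depth & $(2d+1)/(2r)$ & $\kappa_0/2$ & $\kappa_1/2$\\
number of samples & $d/r$ & $d/r$ & $d/r$
\end{tabular}
\end{center}
For example, when $d=1$ and $r=2$, the first row reads $3/2$, $2/3$, $1/2$. Each lower bound holds for a single Hamiltonian and all small $\eps$, with no restriction on the weights.

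The second contribution is the passage to viscosity solutions recorded in the last column. It requires only a new reconstruction step in HJ-Net. This step does not conceal a large cost: by Theorem \ref{thm:net}, one ordinary ReLU network with size exponent $\kappa_1$ performs the entire computation. If the network may depend on the evaluation point, as in the complexity measure of \cite{LS}, then size $\eps^{-d/r}$ is necessary and, up to logarithms, sufficient. This holds for every convex Hamiltonian and every time.

The upper bounds rest on two observations. First, an error which slides a point along the graph of the solution is harmless. Positions and momenta therefore need to be accurate only to order $\sqrt\eps$, and the fine structure of $H$ enters through a single integral along trajectories. Second, this integral changes slowly along the flow, so it can be stored on a sparse family of cross-sections. The second saving is unavailable where the flow is nearly at rest, which explains the two exponents in \eqref{eq:kappa}.

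Many ingredients are classical. The first observation expresses the stationarity of the action \cite{Arn}, which also underlies the learning of generating functions in \cite{CT}. Interpolation of multivalued wave fronts and selection of the first arrival are standard in geometrical optics \cite{ER}, and tabulated flow maps are composed in \cite{YC}. The rate $\eps^{-d/r}$ is that of global minimization of $C^r$ functions \cite{Nov}. From network theory we use \cite{Yar17}, bit extraction and sign pattern counting \cite{BMM,Yar18}, and the median device of \cite{LSYZ}.

\subsection{Organization}\label{ssec:org}
Section \ref{sec:HJ} describes the equation and two properties of its characteristics. Section \ref{sec:arch} defines the architectures, including the new reconstruction. Upper bounds are in Section \ref{sec:upper}, lower bounds are in Section \ref{sec:lower}, and Section \ref{sec:concl} concludes. The main arguments are given in the body of the paper, and supporting results are proved in the appendices.

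\section{Classical and Viscosity Solutions}\label{sec:HJ}

\subsection{Setting}
Let $\T^d=\R^d/2\pi\Z^d$; functions on $\T^d$ are identified with periodic functions on $\R^d$. Fix an integer $r\ge2$ and $H\in C^{r+1}(\T^d\times\R^d)$, and consider
\begin{equation}\tag{HJ}\label{eq:HJ}
\partial_tu+H(q,\nabla_qu)=0,\qquad u(\slot,0)=u_0 .
\end{equation}
We study the solution at an arbitrary fixed time $t>0$. Replacing $H$ by $tH$, we take $t=1$ and write $\cS^\dagger(u_0)=u(\slot,1)$. The data range over a subset $\cF$ of a fixed closed ball $\cB$ about the origin in $C^r(\T^d)$.

\begin{assumption}\label{ass}
At least one of the following holds.
\begin{enumerate}
\item[(C)] Every $u_0\in\cF$ has a solution $u\in C^2(\T^d\times[0,1])$, and $\|u(\slot,s)\|_{C^2}$ is bounded uniformly in $s$ and $u_0$.
\item[(V)] $H$ is a \textbf{Tonelli Hamiltonian}: $D_p^2H$ is positive definite, and $H(q,p)/|p|\to\infty$ uniformly as $|p|\to\infty$. In this case $u$ is the viscosity solution.
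\end{enumerate}
\end{assumption}

The hypotheses of \cite[Thm.~5.1]{LS} imply (C), by \cite[Prop.~3.2]{LS}. In case (V), which is what we mean by the convex case, there is no restriction on the time or on the radius of $\cB$.

\begin{definition}
$H$ is \textbf{nondegenerate} if for each bounded $U\subset\R^{2d}$ there is $C$ such that the set $\{w\in U:|\nabla H(w)|\le\beta\}$ has measure at most $C\beta$, for all $\beta>0$.
\end{definition}

Morse functions are nondegenerate. So are Tonelli Hamiltonians: for each $q$, the bounded momenta with $|\nabla_pH(q,p)|\le\beta$ form a set of diameter $O(\beta)$.

Throughout, $\eps$ is sufficiently small and $\ell=\log_2\eps^{-1}$. Constants $c,C>0$, and those implicit in $O(\slot)$ and $\asymp$, may depend on $d,r,H,\cF$ and other fixed parameters. They do not depend on $\eps$ or $u_0$.

\subsection{Characteristics and an Envelope Formula}
Let $\varphi_s=(Q_s,P_s)$ be the flow on $\R^{2d}$ of the vector field $X_H=(\nabla_pH,-\nabla_qH)$. For $w=(y,\xi)$, let
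\[
\sigma_s(w)=\int_0^s(p\cdot\nabla_pH-H)(\varphi_\tau w)\,d\tau
\]
be the action. Its first variation is given by the classical identity \cite{Arn}
\begin{equation}\label{eq:dsigma}
d\sigma_s=P_s\cdot dQ_s-\xi\cdot dy .
\end{equation}
The characteristics of $u_0$ are the trajectories starting at $(y,\nabla u_0(y))$. Their endpoints form the \textbf{front}
\begin{equation}\label{eq:front}
(q,p,z)(y)=(Q_1,P_1,\sigma_1)\big(y,\nabla u_0(y)\big)+\big(0,0,u_0(y)\big).
\end{equation}
The front is defined whether or not $y\mapsto q(y)$ is injective.

Choose an integer $B\ge8$ such that $|p|_\infty\le B-1$ along all characteristics of data in $\cF$, for times in $[0,1]$. In case (C) this is possible because $p=\nabla u$, and in case (V) because $H$ is conserved. In the next lemma and in all upper bounds, we multiply $H$ by a smooth cutoff in $p$ before forming the flow. The cutoff equals one on $\{|p|_\infty\le B+3\}$ and, in case (V), near all trajectories which meet this set. Thus the flow is that of a compactly supported $C^{r+1}$ Hamiltonian, and the characteristics are unchanged.

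\begin{lemma}[\textbf{Envelope Formula}]\label{lem:env}
Under Assumption \ref{ass} there is $\Lambda_0$ such that the following hold for all $u_0\in\cF$ and $x\in\R^d$, with $u=\cS^\dagger(u_0)$.
\begin{enumerate}[(a)]
\item If $(Q,P)=\varphi_1(y,\xi)$ and $|P|_\infty\le B$, then
\[
u(x)\le u_0(y)+\sigma_1(y,\xi)+P\cdot(x-Q)+\Lambda_0\big(|x-Q|^2+|\xi-\nabla u_0(y)|^2\big).
\]
\item There is $y$ such that the front satisfies $q(y)=x$ and $z(y)=u(x)$.
\end{enumerate}
In particular, $u$ is Lipschitz continuous, uniformly in $u_0$.
\end{lemma}

The appropriate way to compare two points of a front is as follows. We write $(\tilde q,\tilde p,\tilde z)\approx_\delta(q,p,z)$ if
\begin{equation}\label{eq:close}
|\tilde q-q|+|\tilde p-p|\le C\delta,\qquad |\tilde z-z-p\cdot(\tilde q-q)|\le C\delta^2 .
\end{equation}
This relation is transitive, up to a change of $C$.

\begin{lemma}[\textbf{First-order Perturbation}]\label{lem:pert}
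Let $H,\tilde H\in C^2(\R^{2d})$ have bounded second derivatives, and let tildes denote the flow and action of $\tilde H$. Put $f=H-\tilde H$ and $\delta=\sup|\nabla f|$. Then for $s=\pm1$, at every initial point,
\[
\Big(\tilde Q_s,\ \tilde P_s,\ \tilde\sigma_s-\int_0^sf\circ\tilde\varphi_\tau\,d\tau\Big)\approx_\delta(Q_s,P_s,\sigma_s).
\]
The constant depends only on $d$ and $\sup|D^2H|$.
\end{lemma}

Both lemmas are proved in Appendix \ref{A:HJ}.

\section{Neural Operators for the Hamilton-Jacobi Equation}\label{sec:arch}

\subsection{Three Architectures}
A ReLU network is an alternating composition of affine maps and the componentwise map $x\mapsto x_+=\max\{x,0\}$. Its depth is the number of hidden layers, and its size is the number of nonzero weights and biases. An operator $\cS$ has \textbf{accuracy $\eps$} if
\[
|\cS(u_0)(x)-\cS^\dagger(u_0)(x)|\le\eps\qquad\text{for all }u_0\in\cF,\ x\in[0,2\pi]^d .
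\]
We consider three kinds of approximation.
\begin{enumerate}
\item An \textbf{operator of neural network-type} \cite[Def.~2.10]{LS} has the form $\cS(u_0)(x)=\Phi_x(\cL u_0)$, where $\cL:C^r(\T^d)\to\R^n$ is linear and each $\Phi_x$ is a network. Its complexity $\cmplx(\cS)$ is the supremum over $x$ of the least possible $\size(\Phi_x)$.
\item A \textbf{single-network operator} has the form $\cS(u_0)(x)=\Phi(\cL u_0,x)$. Here the dependence on $x$ is paid for by $\size(\Phi)$.
\item An \textbf{HJ-Net} has the form $\cS=\cR\circ\Psi^N\circ\cE$. The encoder $\cE$ forms the triples $(y_j,\nabla u_0(y_j),u_0(y_j))$ at $N$ points. The \textbf{flow network} $\Psi:\R^{2d+1}\to\R^{2d+1}$ is applied to each triple. The reconstruction $\cR$ turns the outputs $(q_j,p_j,z_j)$ into a function.
\end{enumerate}

\subsection{Reconstruction by Lower Envelope}
In \cite{LS}, the map $\cR$ prunes the points $q_j$ and applies moving least squares to the pairs $(q_j,z_j)$. Once characteristics cross, these pairs no longer lie on a graph. We therefore interpolate in the initial position $y$.

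On a uniform grid, group the nodes into cells with $r^d$ nodes each. Let $I$ denote tensor-product Lagrange interpolation of degree $r-1$ on each cell. The operator $I$ is bounded in the maximum norm, and on a cell of side $\asymp\rho$,
\begin{equation}\label{eq:interp}
|f-If|\le C\rho^k\|f\|_{C^k}\quad(k\le r),\qquad|\nabla(f-If)|\le C\rho^{r-1}\|f\|_{C^r}.
\end{equation}
Take $y_j=2\pi j/n$ for $j\in\{0,\dots,n-1\}^d$, where $r-1$ divides $n$. Extend the outputs to $j\in\Z^d$ so that $q_j-y_j$, $p_j$ and $z_j$ are $n$-periodic. For an integer $\Lambda\ge1$, the \textbf{envelope reconstruction} is the periodic function
\begin{equation}\label{eq:R}
x\longmapsto\min_{y\in\R^d}\Big\{Iz(y)+Ip(y)\cdot\big(x-Iq(y)\big)+\Lambda\,|x-Iq(y)|^2\Big\}.
\end{equation}
On each cell this is the minimization of a polynomial of fixed degree.

\section{Upper Complexity Bounds}\label{sec:upper}

\subsection{Main Theorems on Approximation}
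In both theorems Assumption \ref{ass} holds, $\eta>0$ is arbitrary, and
\[
\kappa=\kappa_1\ \text{ if $H$ is nondegenerate},\qquad\kappa=\kappa_0\ \text{ otherwise}.
\]
In particular $\kappa=\kappa_1$ in case (V). Note that $\kappa\ge 2d/(r+2)\ge d/r$.

\begin{theorem}[\textbf{Upper Bounds for HJ-Net}]\label{thm:hjnet}
There is an HJ-Net of accuracy $\eps$ with envelope reconstruction and $N\le C\eps^{-d/r}$ points. Its flow network can be chosen to satisfy any one of the following:
\begin{enumerate}[(i)]
\item $\size(\Psi)\le C\eps^{-\kappa_0}\ell$ and $\depth(\Psi)\le C\ell$;
\item $\size(\Psi)\le C\eps^{-\kappa-\eta}$ and $\depth(\Psi)\le\ell^C$;
\item $\size(\Psi)\le C\eps^{-\kappa/2-\eta}$.
\end{enumerate}
Under the hypotheses of \cite[Thm.~5.1]{LS}, the same bounds hold with the moving least squares reconstruction used there.
\end{theorem}

\begin{theorem}[\textbf{Upper Bounds Including the Reconstruction}]\label{thm:net}
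Let $\cL$ be evaluation on a suitable uniform grid of at most $C\eps^{-d/r}$ points. With this encoder there are
\begin{enumerate}[(i)]
\item an operator of neural network-type with accuracy $\eps$ and $\cmplx(\cS)\le\eps^{-d/r}\ell^C$;
\item a single-network operator with accuracy $\eps$, $\size(\Phi)\le C\eps^{-\kappa-\eta}$ and $\depth(\Phi)\le\ell^C$.
\end{enumerate}
\end{theorem}

It suffices to achieve accuracy $C\eps$, and to do so when
\[
\eps=h^{2r},\qquad h\text{ a small power of two}.
\]
We put $\rho=h^2=\eps^{1/r}$. Since $r\ge2$, we have $\rho^{r-1}\le\sqrt\eps\le\rho$.

\subsection{A Surrogate for the Hamiltonian Flow}
Let $H_\lambda$ be the mollification of $H$ at scale $\lambda\le1$, by a smooth compactly supported kernel of integral one whose moments of orders $1,\dots,r$ vanish. Taylor's formula gives
\begin{equation}\label{eq:moll}
\begin{gathered}
|D^j(H-H_\lambda)|\le C\lambda^{r+1-j}\quad(j\le r+1),\\
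|D^jH_\lambda|\le C_j\lambda^{-(j-r-1)_+},\qquad|D^j(H_{\lambda/2}-H_\lambda)|\le C_j\lambda^{r+1-j}\quad(j\ge0).
\end{gathered}
\end{equation}
Let $\varphi^h_s=(Q^h_s,P^h_s)$ and $\sigma^h_s$ be the flow and action of $H_h$. For $s=\pm1$ define the \textbf{surrogate}
\[
\Sigma_s=\big(Q^h_s,\ P^h_s,\ \sigma^h_s-g_s\big),\qquad g_s=\int_0^s(H-H_h)\circ\varphi^h_\tau\,d\tau .
\]
Our networks approximate $\Sigma_s$ to accuracy $\eps$. They are within only $O(\sqrt\eps)$ of the true flow.

\begin{proposition}\label{prop:sur}
For $s=\pm1$ we have $\Sigma_s\approx_{\sqrt\eps}(Q_s,P_s,\sigma_s)$. Moreover, for $|\tau|\le1$,
\begin{align}
|D^j\varphi^h_\tau|+|D^j\sigma^h_\tau|&\le C_jh^{-(j-r)_+}&&(j\ge1),\label{eq:Dflow}\\
|D^jg_s|&\le Ch^{r+1-j}&&(0\le j\le r+1).\label{eq:Dg}
\end{align}
In particular, on bounded sets $\Sigma_s$ is bounded in $C^r$ and $g_s$ is bounded in $C^{r+1}$, uniformly in $h$.
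\end{proposition}

\begin{proof}
The first claim is Lemma \ref{lem:pert}, because $|\nabla(H-H_h)|\le Ch^r=C\sqrt\eps$.

The $m$-th derivatives of $X_{H_h}$ are $O(h^{-(m-r)_+})$. Differentiating the flow equation $j$ times produces terms $D^mX_{H_h}[D^{j_1}\varphi^h,\dots,D^{j_m}\varphi^h]$ with $j_i\ge1$ and $\sum j_i=j$. The function $a\mapsto(a+1-r)_+$ is superadditive on $[0,\infty)$, and $(m-1)+\sum(j_i-1)=j-1$. Hence
\[
(m-r)_++\textstyle\sum_i(j_i-r)_+\le(j-r)_+ .
\]
Induction on $j$ and Gronwall's inequality give \eqref{eq:Dflow} for $\varphi^h$. The integrand of $\sigma^h$ obeys the same bounds as $X_{H_h}$, which gives the rest of \eqref{eq:Dflow}.

Finally, suppose that $\lambda\le h$ and $|D^mf|\le C\lambda^{r+1-m}$ for $m\le j$. Since $|D^{j_i}\varphi^h_\tau|\le C\lambda^{1-j_i}$, the chain rule yields
\begin{equation}\label{eq:comp}
|D^j(f\circ\varphi^h_\tau)|\le C_j\lambda^{r+1-j}.
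\end{equation}
With $f=H-H_h$ and $\lambda=h$, this proves \eqref{eq:Dg}.
\end{proof}

\subsection{Storing the Surrogate on Cross-Sections}
The next proposition is the source of the exponent $\kappa_1$. Appendix \ref{A:net} converts algorithms of this kind into networks.

\begin{proposition}\label{prop:table}
For every $\eta>0$ there are a table of at most $C\eps^{-\kappa-\eta}$ bits and an algorithm with the following property. Given $w\in[-B,B]^{2d}$ with $O(\ell)$ binary digits, the algorithm computes $\Sigma_{\pm1}(w)$ to within $C\eps$, using at most $\ell^C$ bit operations and table look-ups.
\end{proposition}

\begin{proof}
A $\lambda$-cell is a dyadic cube of side $\lambda$ in $Z=[-B-1,B+1]^{2d}$. Suppose that $|D^jf|\le C_j\lambda^{-j}$ on $Z$ for all $j$. To \emph{store $f$ on a $\lambda$-cell}, divide the cell into dyadic cubes of side $\asymp\lambda\eps^{2/k}$. On each of them record the Taylor polynomial of degree $k-1$, with coefficients rounded to $O(\ell)$ digits. This determines $f$ to within $C\eps^2$, and for a large fixed $k$ it takes at most $\eps^{-\eta/2}$ bits. Stored cells are kept in a sorted list and found by binary search. It remains to show that $\eps^{-\kappa}\ell^C$ stored cells suffice.

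\step{1}{The mollified flow}
Store $\varphi^h_{-1}$, $\sigma^h_{\pm1}$ and the maps $\varphi^h_{2^{-i}}$, $0\le i\le\ell$, on all $h$-cells. This uses $C\ell h^{-2d}=C\ell\eps^{-d/r}$ cells. By composition we can then compute $\varphi^h_\tau(w)$ for any $\tau\in\eps\Z\cap[0,1/\ell]$. All intermediate points lie in $Z$. The total error is $O(\eps^2\ell)$, since the exact flow which propagates each error is uniformly Lipschitz.

\step{2}{Splitting the correction into scales}
By \eqref{eq:moll},
\[
g_s=\sum_\lambda g^\lambda+O(\eps),\qquad g^\lambda=\int_0^s(H_{\lambda/2}-H_\lambda)\circ\varphi^h_\tau\,d\tau,
\]
where $\lambda$ runs over the $O(\ell)$ powers of two in $[\eps^{1/(r+1)},h]$. We need each $g^\lambda(w)$ to within $C\eps/\ell$. By \eqref{eq:comp}, $g^\lambda$ can be stored on $\lambda$-cells. There are only $C\lambda^{-2d}\le C\eps^{-\kappa_0}$ of these, which settles the case $\kappa=\kappa_0$.

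Now let $H$ be nondegenerate. Fix $\lambda$, and let $\theta$ be the largest power of two with $\theta\le\eps/(\ell\lambda^{r+1})$. Then $\theta\le1/\ell$. Moving $w$ along the flow only shifts the interval of integration, so
\begin{equation}\label{eq:slide}
|g^\lambda(\varphi^h_\tau w)-g^\lambda(w)|\le C\tau\lambda^{r+1}\le C\eps/\ell\qquad(0\le\tau\le\theta).
\end{equation}
If $\theta\le\lambda$, we store $g^\lambda$ on all $\lambda$-cells; their number is at most $C(\ell/\eps)^{2d/(r+2)}$. Assume from now on that $\theta>\lambda$, so that $\lambda\le\eps^{1/(r+2)}$.

\step{3}{Moving to a cross-section}
Write $X=X_{H_h}$. As $DX$ is bounded, $X(\varphi^h_\tau w)=X(w)+O(\theta|X(w)|)$ for $0\le\tau\le\theta$. Since $\theta$ is small, it follows that
\begin{equation}\label{eq:speed}
|X(\varphi^h_\tau w)|\le C|\varphi^h_\theta w-w|/\theta\qquad(0\le\tau\le\theta).
\end{equation}
Let $w'$ be the computed value of $\varphi^h_\theta w$. Let $a$ be the largest power of two not exceeding $\max\{\lambda,|w'-w|_\infty\}$, so that $\lambda\le a\le C\theta$.

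If $a=\lambda$, put $\hat w=w$. Otherwise a multiple of $a$ lies between $w_i$ and $w'_i$ for some $i$. Bisection in $\tau$ then finds two consecutive times in $\eps\Z\cap[0,\theta]$ whose computed $i$-th coordinates bracket this multiple. Let $\hat w$ be the computed point at either time. Using \eqref{eq:speed} and $|X-X_H|\le C\sqrt\eps\le C\lambda$, we see in both cases that $\hat w$ belongs to
\[
\Gamma_a=\big\{v\in Z:\ |\nabla H(v)|\le Ca/\theta,\ \ \mathrm{dist}(v_i,a\Z)\le\lambda\text{ for some }i\big\}.
\]
We store $g^\lambda$ on the $\lambda$-cells which meet one of the $O(\ell)$ sets $\Gamma_a$, and return the stored value at $\hat w$. By \eqref{eq:slide} the error is at most $C\eps/\ell$.

\step{4}{Counting cells}
Put $\beta=a/\theta\in[\lambda,C]$. Cover $Z\cap\{|\nabla H|\le C\beta\}$ by the grid cubes of side $\min\{\beta,1\}$ which meet it. On these cubes $|\nabla H|\le C'\beta$, so by nondegeneracy there are at most $C\beta^{1-2d}$ of them. Each comes within distance $\lambda$ of at most $C\beta/a=C/\theta$ hyperplanes of the form $\{v_i=ma\}$, $m\in\Z$. Each hyperplane accounts for at most $C(\beta/\lambda)^{2d-1}$ cells in the cube. The number of cells meeting $\Gamma_a$ is therefore at most
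\[
C\theta^{-1}\lambda^{1-2d}\le C\ell\,\eps^{-1}\lambda^{r+2-2d}.
\]
On the interval $\eps^{1/(r+1)}\le\lambda\le\eps^{1/(r+2)}$, the quantity $\eps^{-1}\lambda^{r+2-2d}$ is largest at an endpoint. Its values there are $\eps^{-(2d-1)/(r+1)}$ and $\eps^{-2d/(r+2)}$.
\end{proof}

\subsection{Proofs of the Approximation Theorems}
Fix an integer $\Lambda\ge2\Lambda_0+2$, and write $u=\cS^\dagger(u_0)$.

\begin{proof}[Proof of Theorem \ref{thm:hjnet}]\mbox{}
\step{1}{The flow network}
We construct $\Psi$ such that
\begin{equation}\label{eq:Psi}
\Psi(y,\xi,z)=\Sigma_1(y,\xi)+(0,0,z)+O(\eps)\qquad\text{for }|(y,\xi)|_\infty\le B-1 .
\end{equation}
By \cite[Thm.~1]{Yar17}, a function of $2d$ variables with $C^k$ norm at most one on a cube can be approximated to accuracy $\delta$ with size $C\delta^{-2d/k}\log\delta^{-1}$ and depth $C\log\delta^{-1}$. For $g_1$ take $k=r+1$; by \eqref{eq:Dg} the size is $C\eps^{-\kappa_0}\ell$. For $\varphi^h_1$ and $\sigma^h_1$ take $k=r(r+1)$ and, in view of \eqref{eq:Dflow}, $\delta=\eps h^{k-r}$. The size is $C\eps^{-d/r-d/k}\ell\le C\eps^{-\kappa_0}\ell$. This gives (i). For (ii) and (iii), implement Proposition \ref{prop:table}, with $\eta/2$ in place of $\eta$, by Lemma \ref{lem:digits} and parts (a) and (b), respectively, of Lemma \ref{lem:lookup}.

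\step{2}{Interpolating the front}
Use a grid of spacing $\asymp\rho$, so that $N\le C\eps^{-d/r}$. Let
\[
(q^h,p^h,z^h)(y)=\Sigma_1(y,\nabla u_0(y))+(0,0,u_0(y)).
\]
By \eqref{eq:Psi}, the network outputs are the nodal values of this function up to $O(\eps)$. Let $(\tilde q,\tilde p,\tilde z)$ be their interpolant. We claim that, for every $y$,
\begin{equation}\label{eq:claim}
(\tilde q,\tilde p,\tilde z)(y)\approx_{\sqrt\eps}(q^h,p^h,z^h)(y).
\end{equation}
This needs an argument, because the front is only $C^{r-1}$.

Fix a cell with corner $y_0$, and put $p_0=p^h(y_0)$. Let $\pi_0$ be the Taylor polynomial of $u_0$ of degree $r-1$ at $y_0$. Replacing $u_0$ by $\pi_0$ makes $(q^h,p^h,z^h)$ bounded in $C^r$ on the cell. It changes $u_0$ by $O(\rho^r)$, and it changes $\nabla u_0$, $q^h$ and $p^h$ by $O(\rho^{r-1})$. On the segment between the two initial momenta, \eqref{eq:dsigma} and \eqref{eq:Dg} give
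\[
\partial_\xi\big(\sigma^h_1-g_1-p_0\cdot Q^h_1\big)=(P^h_1-p_0)\cdot\partial_\xi Q^h_1-\partial_\xi g_1=O(\rho).
\]
Hence the replacement changes $z^h-p_0\cdot q^h$ by only $O(\rho^r)$. By \eqref{eq:interp}, and since $I$ is linear and bounded,
\[
|\tilde q-q^h|+|\tilde p-p^h|\le C\rho^{r-1},\qquad|\tilde z-z^h-p_0\cdot(\tilde q-q^h)|\le C\eps .
\]
As $|p^h-p_0|\le C\rho$ on the cell, \eqref{eq:claim} follows.

\step{3}{Taking the envelope}
By \eqref{eq:claim} and Proposition \ref{prop:sur}, $(\tilde q,\tilde p,\tilde z)\approx_{\sqrt\eps}(q,p,z)$, where the latter is the true front \eqref{eq:front}. Thus
\[
\tilde z+\tilde p\cdot(x-\tilde q)=z+p\cdot(x-q)+O\big(\sqrt\eps\,|x-\tilde q|+\eps\big),\qquad|x-q|^2\le2|x-\tilde q|^2+C\eps .
\]
For every $y$, the objective in \eqref{eq:R} is therefore at least
\[
z+p\cdot(x-q)+\Lambda_0|x-q|^2-C\eps\ \ge\ u(x)-C\eps,
\]
by Lemma \ref{lem:env}(a). At the point $y$ of Lemma \ref{lem:env}(b) we have $|x-\tilde q|\le C\sqrt\eps$, and the objective is at most $u(x)+C\eps$. This proves accuracy $C\eps$.

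\step{4}{Moving least squares}
Under the hypotheses of \cite[Thm.~5.1]{LS}, $u$ is bounded in $C^r$, and $z=u(q)$, $p=\nabla u(q)$ on the front. Hence \eqref{eq:close} and Taylor's formula show that the network outputs satisfy $z_j=u(q_j)+O(\eps)$. The fill distance of the $q_j$ is at most $C\rho$, because $q$ is Lipschitz and onto. It is at least $cN^{-1/d}$ by volume. After coarsening the grid by a constant factor, the error in the values $z_j$ is at most the $r$-th power of the fill distance. For such data, \cite[Prop.~5.6]{LS} bounds the error of pruned moving least squares by a constant times that power, hence by $C\eps$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:net}]\mbox{}
\step{1}{A smooth minimization problem}
We follow characteristics backwards from $x$. For $P\in[-B,B]^d$, put
\[
(Y,\Xi)=\varphi_{-1}(x,P),\qquad J(P)=u_0(Y)-\sigma_{-1}(x,P),\qquad e(P)=\Xi-\nabla u_0(Y).
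\]
Note that $-\sigma_{-1}(x,P)=\sigma_1(Y,\Xi)$. Lemma \ref{lem:env} says that $u(x)\le J+\Lambda_0|e|^2$ everywhere, and that $J=u(x)$ and $e=0$ at some $P$.

Define $Y^h$, $J^h$ and $e^h$ in the same way from $\Sigma_{-1}$. By Proposition \ref{prop:sur}, $J^h$ is bounded in $C^r$, $e^h$ is bounded in $C^{r-1}$, and
\[
J^h=J-e\cdot(Y^h-Y)+O(\eps),\qquad|Y^h-Y|+|e^h-e|\le C\sqrt\eps .
\]
Divide $[-B,B]^d$ into cells of side $\rho$. Suppose that we know the nodal values of $J^h$ to within $C\eps$, and those of $e^h$ to within $C\sqrt\eps$. By \eqref{eq:interp}, the resulting interpolants satisfy
\[
\hat J=J+O(\sqrt\eps\,|e|+\eps),\qquad\hat e=e+O(\sqrt\eps).
\]
Hence $\hat J\ge J-|e|^2-C\eps$ and $|\hat e|^2\ge|e|^2/2-C\eps$. Together with the value at the point where $e=0$ and $J=u(x)$, this gives
\begin{equation}\label{eq:min}
\min_{P\in[-B,B]^d}\big\{\hat J(P)+\Lambda|\hat e(P)|^2\big\}=u(x)+O(\eps).
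\end{equation}
Lemma \ref{lem:min} computes the minimum over one cell from its nodal values. A binary tree of the units $\min\{a,b\}=a-(a-b)_+$ combines the cells. Thus a network of size $\eps^{-d/r}\ell^C$ and depth $\ell^C$ evaluates \eqref{eq:min} to within $\eps$.

\step{2}{Fixed evaluation point}
Let $\cL$ sample $u_0$ on a grid of spacing $\asymp\rho$. At each node $P$, replace $u_0(Y^h)$ and $\nabla u_0(Y^h)$ by the value and gradient of $Iu_0$ on a cell containing $Y^h$. By \eqref{eq:interp}, the errors are admissible in Step 1. For fixed $x$, each nodal value is now an affine function of $r^d$ entries of $\cL u_0$. This proves (i).

\step{3}{Variable evaluation point}
Since $u$ is uniformly Lipschitz, Lemma \ref{lem:digits} allows us to assume that $x$ is given by $O(\ell)$ binary digits. Run the algorithm of Proposition \ref{prop:table}, with $\eta/2$, at all $O(\eps^{-d/r})$ points $(x,P)$ in parallel. The nodes $P$ are rounded to $O(\ell)$ digits. Each round of look-ups is served by one copy of the network in Lemma \ref{lem:lookup}(a).

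From the digits of $Y^h$, compute the addresses of the $r^d$ samples needed in Step 2, and their interpolation weights to $O(\ell)$ digits. Fetch the samples from $\cL u_0$, again by Lemma \ref{lem:lookup}(a). Multiply them by the weights digit by digit, using \eqref{eq:mux}. This gives the nodal values with admissible errors, and Step 1 completes the network. Its depth is $\ell^C$, and its size is at most $(\eps^{-d/r}+\eps^{-\kappa-\eta/2})\ell^C$.
\end{proof}

\section{Lower Complexity Bounds}\label{sec:lower}

In this section $\cF=\cB$, and no cutoff is applied to the Hamiltonian. We first bound the number of measurements of the datum, and then the size of the network.

\subsection{Test Data}\label{ssec:test}
For a Tonelli Hamiltonian, let $A(y,x)$ be the least action of a curve on $\T^d$ from $y$ to $x$ in unit time. The Lax-Oleinik formula states that
\begin{equation}\label{eq:LO}
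\cS^\dagger(u_0)(x)=\min_y\,\{u_0(y)+A(y,x)\}.
\end{equation}
Minimizing curves exist, and they are projections of characteristics of $u_0$ \cite[Ch.~6]{CS}. In Appendix \ref{A:HJ} we check that, if $(Q,P)=\varphi_1(y,\xi)$ with $\xi$ in a bounded set, then for all $y',x\in\R^d$,
\begin{equation}\label{eq:semi}
A(y',x)\le\sigma_1(y,\xi)-\xi\cdot(y'-y)+P\cdot(x-Q)+C\big(|y'-y|^2+|x-Q|^2\big).
\end{equation}

Fix a point $x_0$, and choose the origin of $\T^d$ at a minimum of $A(\slot,x_0)$. Let $\chi:\T^d\to\R^d$ be smooth, with $\chi(y)=y$ on $[-2,2]^d$. Our test data are
\[
v_b(y)=c_0\sum_{i=1}^d(1-\cos y_i)+b\cdot\chi(y),\qquad b\in\R^d .
\]
We take $c_0>0$ and $|b|$ so small that $v_b\in\frac12\cB$. For the Hamiltonian zero we use the same data, with any origin.

\subsection{The Encoder}

\begin{theorem}[\textbf{Lower Bound for Every Convex Hamiltonian}]\label{thm:enc}
Let $H$ be Tonelli and $x_0\in\T^d$. Let $\cL:C^r(\T^d)\to\R^n$ be linear, and suppose that some function $D:\R^n\to\R$ satisfies
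\[
|D(\cL u_0)-\cS^\dagger(u_0)(x_0)|\le\eps\qquad\text{for all }u_0\in\cB .
\]
Then $n\ge c\eps^{-d/r}$. Consequently, accuracy $\eps$ requires $N\ge c\eps^{-d/r}$ for an HJ-Net, and $\cmplx(\cS)\ge c\eps^{-d/r}$ for an operator of neural network-type.
\end{theorem}

\begin{proof}
Let $y_b\in[-\pi,\pi]^d$ minimize $v_b+A(\slot,x_0)$. Comparison with $y=0$ gives $v_0(y_b)\le C|b|$, so $|y_b|\le1$ for small $b$. We first show that these points are well spread, by the argument behind Jensen's lemma \cite[Lem.~A.3]{CIL}.

Put $k=v_0+A(\slot,x_0)$. Minimality and \eqref{eq:semi} give, for some $C_1\ge1$,
\[
0\le k(y)-k(y_b)+b\cdot(y-y_b)\le C_1|y-y_b|^2\qquad(y\in[-2,2]^d).
\]
Let $|s|\le1$. Use the upper bound for $b$ at $y_{b'}+s$, the lower bound for $b'$ at the same point, and the lower bound for $b$ at $y_{b'}$. This yields $(b-b')\cdot s\le C_1|y_{b'}-y_b+s|^2$. With $s=(b-b')/(4C_1)$ we obtain
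\[
|b-b'|\le4C_1|y_b-y_{b'}| .
\]
Thus, for small $\lambda$, there are $m\ge c\lambda^{-d}$ parameters $b_i$ for which the points $y_{b_i}$ are $2\lambda$-separated.

Let $\psi$ be a smooth function supported in the open unit ball, with $\psi(0)=1$. Consider the periodic extensions of
\[
\zeta(y)=c_1\lambda^r\sum_{i=1}^m\alpha_i\,\psi\big((y-y_{b_i})/\lambda\big).
\]
They lie in $\frac12\cB$ if $|\alpha|_\infty\le1$ and $c_1$ is small. If $n<m$, we can choose $\alpha$ with $\cL\zeta=0$, $|\alpha|_\infty=1$ and $\alpha_i=-1$ for some $i$. The data $v_{b_i}$ and $v_{b_i}+\zeta$ then have the same encoding. However, \eqref{eq:LO} gives
\[
\cS^\dagger(v_{b_i}+\zeta)(x_0)\le\cS^\dagger(v_{b_i})(x_0)-c_1\lambda^r .
\]
This is impossible when $c_1\lambda^r=3\eps$, so $n\ge c\eps^{-d/r}$.

An HJ-Net uses $(d+1)N$ linear measurements. For an operator of neural network-type, compose $\cL$ with the first weight matrix of $\Phi_{x_0}$, which has at most $\size(\Phi_{x_0})$ nonzero rows.
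\end{proof}

\subsection{Main Theorem on Network Size}
A lower bound for the flow network needs some restriction on $\cR$, since an arbitrary reconstruction could solve the equation by itself. We require that $\cE$ and $\cR$ are taken from a list fixed in advance, and that $\cR$ does not depend too sensitively on its input.

\begin{definition}\label{def:tame}
Let $\cE$ be an encoder with $N\le T$ points, and let $\cR$ be defined on a subset of $[-T,T]^{(2d+1)N}$. The pair $(\cE,\cR)$ is \textbf{$T$-tame} if there are at most $T$ polynomials of degree at most two with the following property. Each set on which all of them have constant sign splits into at most $T$ pieces, and on each piece $\cR$ is $T$-Lipschitz for the maximum norms.
\end{definition}

Both the envelope and the pruned moving least squares reconstruction are tame with polynomial bounds; see Lemma \ref{lem:tame} for the precise statement. For a network $\Phi$, put
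\[
V(\Phi)=\size(\Phi)\,\big(1+\min\{\depth(\Phi),\size(\Phi)\}\big).
\]

\begin{theorem}[\textbf{Optimality of the Exponents}]\label{thm:lower}
Let either $H^0=0$ and $\kappa=\kappa_0$, or let $H^0$ be any $C^\infty$ Tonelli Hamiltonian and $\kappa=\kappa_1$. Fix $\gamma\ge1$ and a sequence of $m^\gamma$-tame pairs $(\cE_m,\cR_m)$, $m\ge2$. Then there is a Hamiltonian $H$, with $H-H^0$ compactly supported and arbitrarily small in $C^{r+1}$, which satisfies (C) in the first case and (V) in the second, and which has the following property.

For all sufficiently small $\eps$, the bound
\begin{equation}\label{eq:lower}
V(\Phi)\ge c\,\eps^{-\kappa}\,\ell^{-4-\kappa}
\end{equation}
holds whenever $\Phi$ is
\begin{enumerate}[(a)]
\item the network of a single-network operator of accuracy $\eps$, with any linear encoder, or
\item the flow network of an HJ-Net of accuracy $\eps$ which uses a pair $(\cE_m,\cR_m)$ with $m\le\eps^{-\gamma}$.
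\end{enumerate}
\end{theorem}

\begin{remark}
At polylogarithmic depth, \eqref{eq:lower} gives $\size(\Phi)\ge\eps^{-\kappa}\ell^{-C}$. At any depth it gives $\size(\Phi)\ge\eps^{-\kappa/2}\ell^{-C}$. Together with Theorem \ref{thm:enc}, this shows that none of the exponents in Theorems \ref{thm:hjnet} and \ref{thm:net} can be lowered. The proof uses only the compact family of data $v_b$. With $H^0=0$, or $H^0=c|p|^2$ for small $c$, it therefore applies within the setting of \cite[Thm.~5.1]{LS}.
\end{remark}

The proof uses a region in which the solution is classical, even if it is singular elsewhere. Its existence is proved in Appendix \ref{A:HJ}. A superscript $0$ refers to the flow of $H^0$.

\begin{lemma}\label{lem:patch}
Let $H^0$ be as in Theorem \ref{thm:lower}. There are an open neighbourhood $U\subset(-1,1)^{2d}$ of the origin and constants $c,C>0$ with the following property. Suppose that $H-H^0$ is $C^{r+1}$, is supported in $\{|p|_\infty\le1\}$, and has $C^2$ norm at most $c$. Then $H$ satisfies (C), respectively (V). If $(y,\nabla v_b(y))\in U$, then the front of $v_b$ under $H$ satisfies
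\begin{equation}\label{eq:patch}
\big|\cS^\dagger(v_b)(x)-z(y)-p(y)\cdot(x-q(y))\big|\le C|x-q(y)|^2\quad\text{for }|x-q(y)|\le c .
\end{equation}
In the Tonelli case, $U$ contains a point which is not fixed by $\varphi^0_1$ on $\T^d\times\R^d$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We hide a long string of signs in the Hamiltonian at each dyadic scale, in such a way that every accurate approximation reveals it.

\step{1}{Coordinates}
We choose an open set $U'$, relatively compact in $U$, and smooth coordinates $(\tau,E,\dots)$ which map $U'$ onto a cube and extend to a neighbourhood of its closure. If $H^0=0$, we use Cartesian coordinates with $E=p_1$. In the Tonelli case we work near a point which is not fixed by $\varphi^0_1$, so that $X_{H^0}\ne0$ there. The flow box theorem allows us to arrange that
\[
X_{H^0}=\partial_\tau,\qquad E=H^0,\qquad\varphi^0_1(U')\cap U'=\emptyset\ \text{ in }\T^d\times\R^d .
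\]
In both cases $E$ is defined on the whole phase space and is conserved by $\varphi^0$. Choose disjoint open intervals $I_j\subset E(U')$ of lengths $\asymp j^{-2}$.

\step{2}{The perturbations}
For large $j$ put $\lambda=2^{-j}$. In the Tonelli case with $2d>r+2$, let $\mu$ be a small constant. In all other cases let $\mu=\lambda$. Set
\[
a_j=j^{-1}\lambda^{r+1}\ \text{ if }H^0=0,\qquad a_j=j^{-1}\mu\lambda^{r+1}\ \text{ in the Tonelli case}.
\]
The slab $U'\cap\{E\in I_j\}$ contains $M_j$ disjoint open boxes with side $\mu$ in $\tau$ and side $\lambda$ in the other coordinates, where
\begin{equation}\label{eq:M}
M_j\asymp j^{-2}\mu^{-1}\lambda^{1-2d}\asymp j^{-2}(ja_j)^{-\kappa},\qquad M_j\ge cj^{-2}\lambda^{-d-1}.
\end{equation}
Here we used that $(2d-1)/(r+1)>2d/(r+2)$ exactly when $2d>r+2$.

On the $\nu$-th box place a rescaled copy $\psi_\nu$ of a fixed smooth bump, compactly supported in the box and equal to one on the concentric box of half the size. For $\omega\in\{\pm1\}^{M_j}$ let
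\[
G_j=a_j\sum_\nu\omega_\nu\psi_\nu,\qquad
f_j=\begin{cases}G_j&\text{if }H^0=0,\\-\partial_\tau G_j&\text{in the Tonelli case}.\end{cases}
\]
In both cases
\begin{equation}\label{eq:fj}
|D^kf_j|\le Cj^{-1}\lambda^{r+1-k}\quad(k\le r+1),\qquad\int_0^1f_j(\varphi^0_sw)\,ds=G_j(w)\quad(w\in U').
\end{equation}
Put $H=H^0+\sum_{j\ge j_0}f_j$, with a sign vector for each $j$ to be chosen in Step 4. The supports are disjoint, so the series converges in $C^{r+1}$ and has norm at most $C/j_0$. For large $j_0$, Lemma \ref{lem:patch} applies to $H$.

\step{3}{Reading off the signs}
Fix $j$. For a small constant $c_2$, each half-size box contains a point $w_\nu=(y_\nu,\nabla v_{b_\nu}(y_\nu))$ with $b_\nu\in c_2\lambda\Z^d$. At most $C\lambda^{-d}$ distinct data $v_{b_\nu}$ occur. Define
\[
x_\nu=Q^0_1(w_\nu),\qquad\theta_\nu=v_{b_\nu}(y_\nu)+\sigma^0_1(w_\nu).
\]
None of these objects depends on any of the signs.

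Along the flow of $H^0+f_j$, the function $E$ changes only inside the support of $f_j$. The trajectory of $w_\nu$ therefore stays in $\{E\in I_j\}$, and so it is also a trajectory of $H$. Apply Lemma \ref{lem:pert} to $H^0+f_j$ and $H^0$, after a cutoff away from these trajectories. Together with \eqref{eq:patch} and \eqref{eq:fj}, it gives
\[
\cS^\dagger(v_{b_\nu})(x_\nu)=\theta_\nu-a_j\omega_\nu+O(j^{-2}\lambda^{2r}).
\]
Since $2r\ge r+2$, the error is $O(a_j/j)$, hence at most $a_j/2$ for $j\ge j_0$. Say that an operator $\cS$ \emph{realizes} $\omega$ if
\[
\omega_\nu\big(\theta_\nu-\cS(v_{b_\nu})(x_\nu)\big)\ge a_j/4\qquad\text{for all }\nu,
\]
where $x_\nu$ is reduced modulo $2\pi$. We have shown that every operator of accuracy $a_j/4$ realizes the sign vector used in $f_j$.

\step{4}{Choosing the signs}
We count the sign vectors realized with $V(\Phi)\le M_j/j^2$.

In case (a), $\cL v_b$ is affine in $b$. Absorbing this map into the first layer makes $(b,x)\mapsto\Phi(\cL v_b,x)$ a network with $2d$ inputs, the same depth, and size at most $C\size(\Phi)$. By Lemma \ref{lem:count}, at most $\exp(CM_j/j)$ vectors are realized.

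In case (b), fix $m\le(4/a_{j+1})^\gamma$ and put $T=m^\gamma\le2^{Cj}$. The flow network is evaluated at no more than $2^{Cj}$ fixed points. For each test datum, record
\begin{itemize}
\item the signs of the polynomials in Definition \ref{def:tame};
\item the position of each output coordinate relative to every multiple of $a_j/(4T)$ in $[-T,T]$;
\item the piece in which the output vector lies.
\end{itemize}
Two HJ-Nets with the same record differ by at most $a_j/4$ on the test data, so they cannot realize different vectors. By Lemma \ref{lem:count}, the first two items have at most $\exp(CM_j/j)$ outcomes in total. The last has at most $T^{C\lambda^{-d}}$.

Summing over $m$ and adding case (a), the number of realized vectors is at most
\[
\exp\big(CM_j/j+Cj\lambda^{-d}\big).
\]
By \eqref{eq:M} this is less than $2^{M_j}$ for $j\ge j_0$, if $j_0$ is large. We use in $f_j$ a vector which is not realized.

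\step{5}{Conclusion}
Given a small $\eps$, choose $j$ with $a_{j+1}<4\eps\le a_j$. Then $a_j\asymp\eps$ and $j\asymp\ell$. By Steps 3 and 4, any $\Phi$ as in (a) or (b) has $V(\Phi)>M_j/j^2$. With \eqref{eq:M}, this is \eqref{eq:lower}.
\end{proof}

\section{Conclusions}\label{sec:concl}

We have determined how far the complexity estimate for HJ-Net in \cite{LS} can be improved. The exponent $d/r$ for the number of samples is already optimal. The exponent $(2d+1)/r$ for the flow network can be lowered to $\kappa_0$, and to $\kappa_1$ for convex Hamiltonians, but no further at polylogarithmic depth. For convex Hamiltonians, singularities do not change any of these exponents. The reason is that the front remains smooth, and the viscosity solution is recovered from it by a minimization which ReLU networks perform efficiently.

Three questions remain open here. Our results past the classical time require convexity, and they say nothing about viscosity solutions for general Hamiltonians. The constants depend on the time through derivatives of the flow, and we have no high-order bound which is uniform in time. Finally, for single-network operators of unrestricted depth, our bounds place the exponent in the convex case only between $d/r$ and $\kappa_1$.

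\appendix

\section{Proofs for the Hamilton-Jacobi Equation}\label{A:HJ}

\subsection{Proof of Inequality \eqref{eq:semi}}
The Lagrangian of a Tonelli Hamiltonian is $C^2$. Add $(1-s)(y'-y)+s(x-Q)$ to the curve $s\mapsto Q_s(y,\xi)$. The new curve joins $y'$ to $x$. By the Euler-Lagrange equation, the first variation of the action is $P\cdot(x-Q)-\xi\cdot(y'-y)$. Taylor's formula gives \eqref{eq:semi} when $|y'-y|+|x-Q|\le1$. For larger displacements it holds after increasing $C$, because $A$ is bounded above. \qed

\subsection{Proof of Lemma \ref{lem:env}}
In case (V), the cutoff does not affect the trajectories in question. Part (a) follows from \eqref{eq:LO} and \eqref{eq:semi} with $y'=y$. Part (b) holds because minimizing curves are characteristics.

In case (C), the method of characteristics gives $u(q(y))=z(y)$ and $\nabla u(q(y))=p(y)$. Every $x$ is reached, as one sees by solving $\dot q=\nabla_pH(q,\nabla u(q,s))$ backwards. This proves (b).

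For (a), fix $y$ and put $\xi_0=\nabla u_0(y)$. As a function of $\xi$, the vector $\nabla u(Q_1)-P_1$ is Lipschitz and vanishes at $\xi_0$. The function $u(Q_1)-u_0(y)-\sigma_1$ also vanishes at $\xi_0$. By \eqref{eq:dsigma}, its $\xi$-derivative is $(\nabla u(Q_1)-P_1)\cdot\partial_\xi Q_1$. Hence
\[
\nabla u(Q)=P+O(|\xi-\xi_0|),\qquad u(Q)=u_0(y)+\sigma_1(y,\xi)+O(|\xi-\xi_0|^2).
\]
Expanding $u$ about $Q$ gives (a). \qed

\subsection{Proof of Lemma \ref{lem:pert}}
Let $(q,p)$ and $(q+a,p+b)$ be the trajectories of $H$ and $\tilde H$ from the same point. Then $|(\dot a,\dot b)|\le C|(a,b)|+\delta$. By Gronwall's inequality, $a$, $b$ and $\dot a$ are $O(\delta)$. The corrected action in the lemma is the integral of $(p+b)\cdot(\dot q+\dot a)-H(q+a,p+b)$. Subtracting $p\cdot\dot q-H(q,p)$ from this integrand leaves
\[
p\cdot\dot a+b\cdot(\dot q-\nabla_pH)-a\cdot\nabla_qH+O(\delta^2)=\frac{d}{d\tau}(p\cdot a)+O(\delta^2).
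\]
Integrate from $0$ to $s$ and use $a(0)=0$. \qed

\subsection{Proof of Lemma \ref{lem:patch}}
Let $H^0=0$. If $H$ is small in $C^2$, then the maps $y\mapsto Q_s(y,\nabla u_0(y))$ are $C^1$-close to the identity, uniformly for $u_0\in\cB$ and $0\le s\le2$. The method of characteristics gives (C) with uniform bounds, and \eqref{eq:patch} is Taylor's formula.

Let $H^0$ be Tonelli. Small perturbations of the stated kind are again Tonelli. Consider first $H=H^0$ and the datum $v_0$. The minimum in \eqref{eq:LO} at $x_0$ is attained only on $2\pi\Z^d$. Choose the lift of $x_0$ for which the front has $q(0)=x_0$.

We claim that $Dq(0)$ is invertible. By \eqref{eq:semi}, for large $C$ the function
\[
F(y)=z(y)+p(y)\cdot(x_0-q(y))+C|x_0-q(y)|^2
\]
satisfies $F(y)\ge v_0(y)+A(y,x_0)\ge v_0(y)+F(0)$. By \eqref{eq:dsigma}, we have $dz=p\cdot dq$, and so $dF=(x_0-q)\cdot(dp-2C\,dq)$. If $Dq(0)e=0$ for a unit vector $e$, then $x_0-q(se)=O(s^2)$ and $F(se)-F(0)=O(|s|^3)$. This contradicts $v_0(se)\ge cs^2$, and proves the claim.

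As $(H,b)\to(H^0,0)$, with $H$ converging in $C^2$, the maps $q$ and $p$ of the front of $v_b$ converge in $C^1$. Hence these maps $q$ are diffeomorphisms on a fixed ball $O$ about $0$, with uniformly Lipschitz inverses, and their images contain a fixed ball about $x_0$.

Let also $x\to x_0$, and let $y$ be the starting point of a minimizing characteristic which ends at $x$. These points are bounded. The value in \eqref{eq:LO} is continuous in $x$ and under uniform perturbations of the Hamiltonian and the datum. Any limit point of the $y$ is therefore a minimizer for $(H^0,v_0,x_0)$ with $q(y)=x_0$, and so equals $0$. Thus $y\in O$ whenever $(H,b,x)$ is close to $(H^0,0,x_0)$.

It follows that $\cS^\dagger(v_b)=z\circ(q|_O)^{-1}$ on a fixed ball about $x_0$. Its gradient there is $p\circ(q|_O)^{-1}$, which is uniformly Lipschitz. This gives \eqref{eq:patch} for small $U$ and $c$.

Finally take $H=H^0$, and suppose that $(0,0)$ and $(0,b)\in U$ are both fixed by $\varphi^0_1$. Then both trajectories end at $x_0$ on the torus. By \eqref{eq:patch}, $y=0$ minimizes $v_b+A(\slot,x_0)$. On the other hand, \eqref{eq:semi} for the trajectory of $(0,0)$ gives
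\[
v_b(y)+A(y,x_0)\le A(0,x_0)+b\cdot y+C|y|^2
\]
near $y=0$. Hence $b=0$, and so not every point of $U$ is fixed. \qed

\section{ReLU Network Calculus}\label{A:net}

In Lemmas \ref{lem:digits}--\ref{lem:min}, $\eps$ is a power of two. ReLU units implement Boolean gates exactly on inputs in $\{0,1\}$. An algorithm with $\ell^C$ bit operations can thus be implemented by a network of size and depth $\ell^{C'}$. A bit $\beta$ multiplies a real number $z$ with $|z|\le K$ by
\begin{equation}\label{eq:mux}
\beta z=\big(z+K-2K(1-\beta)\big)_+-K\beta .
\end{equation}
A value is carried through a layer by $z=z_+-(-z)_+$. In a network of depth $\ell^C$, carrying values forward increases the size by a factor of at most $\ell^{C'}$.

\subsection{Digits and Look-ups}
The first lemma is a form of the median device of \cite{LSYZ}.

\begin{lemma}\label{lem:digits}
Fix $m$ and a bounded cube in $\R^m$. There are $2m+1$ networks of size and depth $\ell^C$ such that, for each $x$ in the cube, at least $m+1$ of them output the exact binary digits of a point of $\eps\Z^m$ within $\eps$ of $x$ in the maximum norm.

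Consequently, suppose that a network gives outputs within $\delta$ of their targets whenever it receives such digits, possibly together with other real inputs. Then $2m+1$ copies of it, followed by a coordinatewise median, give outputs within $\delta$ of the targets for every $x$.
\end{lemma}

\begin{proof}
The $k$-th network, $0\le k\le2m$, adds $k\eps/(2m+1)$ to every coordinate. It then extracts digits successively, using steep ramps in place of step functions. The result is exact unless a shifted coordinate lies at distance less than $\eps/(4m+2)$ from $\eps\Z$. Each coordinate spoils at most one value of $k$. The median of $2m+1$ numbers is computed by a network of fixed size, and it lies in any interval which contains $m+1$ of them.
\end{proof}

Part (a) of the next lemma is the standard simulation of memory access by sorting \cite{NS}. Part (b) is bit extraction \cite{BMM,Yar18}.

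\begin{lemma}\label{lem:lookup}
Let $M,n\le\eps^{-C}$.
\begin{enumerate}[(a)]
\item There is a network of size $(M+n)\ell^{C'}$ and depth $\ell^{C'}$ which, given $M$ bounded real numbers and $n$ binary addresses, outputs the $n$ addressed numbers.
\item For a fixed table of $M$ bits, there is a network of size $\sqrt M\,\ell^{C'}$ which returns the bit at a given binary address, while carrying $\ell^C$ further values.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Form one record for each number and one for each request. A record consists of an address, a flag, a real value and its original position. Numbers are flagged as full and requests as empty. Sort the records by address, with the full record first among those of equal address. Batcher's network \cite{Bat} does this in $O(\ell^2)$ rounds of comparisons. Each comparison is Boolean, and values are exchanged by \eqref{eq:mux}.

In rounds $k=0,1,\dots$, each empty record inspects the record $2^k$ places earlier. If that record is full and has the same address, its value and flag are copied. After round $k$, the first $2^{k+1}$ records with each address are full. After $O(\ell)$ rounds, sort by original position.

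(b) Arrange the table in $s\asymp\sqrt M$ rows of $s$ bits, with $s$ a power of two. Store each row $(\beta_1,\dots,\beta_s)$ as one weight $\zeta=\sum_i\beta_i2^{-i}$, and select the addressed row by $s$ equality tests. A ramp from $1/2-2^{-s}$ to $1/2$ reads the leading bit $\beta$ exactly, and $\zeta\mapsto2\zeta-\beta$ removes it. Repeat $s$ times, keeping the bit whose index is the addressed column.
\end{proof}

\subsection{Minimization on a Cell}

\begin{lemma}\label{lem:min}
Let $\hat J:[0,1]^d\to\R$ and $\hat e:[0,1]^d\to\R^d$ be the interpolants of a vector $v$ of nodal values, which lies in a fixed bounded cube. A network of size and depth $\ell^C$ computes $\min_{[0,1]^d}(\hat J+\Lambda|\hat e|^2)$ from $v$ to within $\eps$.
\end{lemma}

\begin{proof}
The minimum $m(v)$ is Lipschitz on bounded sets. The statement $m(v)\le s$ is an existential formula in polynomials with rational coefficients. By the Tarski-Seidenberg theorem \cite{BPR}, it is equivalent to a Boolean combination of finitely many polynomial inequalities in $(v,s)$ with integer coefficients. This combination does not depend on $\eps$. For arguments with $O(\ell)$ digits, it is decided exactly in $\ell^C$ bit operations. Bisection in $s$ then finds $m(v)$ to within $\eps/2$. Apply Lemma \ref{lem:digits}, with a small constant multiple of $\eps$.
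\end{proof}

\subsection{Counting Sign Patterns}
We follow the layerwise argument of \cite{BMM}. Warren's bound \cite{GJ} implies that $T$ polynomials of degree at most $k$ in $W$ real variables have at most $(8ekT)^W$ sign patterns in $\{-1,0,1\}^T$.

\begin{lemma}\label{lem:count}
Fix the input and output dimensions, and let $V,T\ge2$. Fix at most $T$ input points, and at most $T$ polynomials of degree at most two in the outputs at these points. As $\Phi$ ranges over all networks with $V(\Phi)\le V$, these polynomials take at most $(VT)^{CV}$ sign patterns.
\end{lemma}

\begin{proof}
Constant networks contribute at most $T^C$ patterns. A nonconstant network of size $W$ and depth $D$ has no vanishing weight matrix. Hence $D<W$ and $W(D+1)\le V$. After deleting units with no nonzero incoming weight or bias, each hidden layer has at most $W$ units. For given $W$ and $D$, there are thus at most $(CW^3)^W$ choices for the positions of the parameters.

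Fix these positions, and partition the parameter space layer by layer. Once the signs in earlier layers are fixed at all input points, the at most $WT$ pre-activations of the next layer are polynomials of degree at most $D+1$ in the parameters. After the last hidden layer, the given polynomials have degree at most $2(D+1)$ in the parameters. Applying Warren's bound $D+1$ times gives at most $(CW^2T)^{W(D+1)}$ patterns. Sum over the positions and over $W,D\le V$.
\end{proof}

\section{Tameness of the Reconstructions}

\begin{lemma}\label{lem:tame}
Let $N\le T$ and $T\ge2$, and restrict the network outputs to $[-T,T]$. With any encoder on $N$ points, the following reconstructions are $T^C$-tame:
\begin{enumerate}[(a)]
\item the envelope reconstruction \eqref{eq:R}, for $\Lambda\le T$;
\item the pruned moving least squares reconstruction of \cite[Sect.~4.2]{LS}, restricted to data for which the Gram matrices of the local least squares problems, in the monomials of the rescaled variable, have inverses of norm at most $T$.
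\end{enumerate}
\end{lemma}

\begin{proof}
(a) Testing with $y=x$ shows that the minimum in \eqref{eq:R} is at most $CT^3$. Hence $|x-Iq(y)|\le CT^2$ at a minimizer. At such a point $y$, changing the data by $\delta$ changes the objective by at most $T^C\delta$. So the reconstruction is $T^C$-Lipschitz.

(b) Reduction of the $q_j$ modulo $2\pi$ is determined by the signs of $T^C$ affine functions. The order of the pairwise distances of the reduced points is then determined by the signs of $T^C$ quadratic polynomials. The pruning algorithm compares these distances with a single threshold. For a given order it therefore selects one of at most $N^2+1$ index sets, and these define the pieces.

On a piece, the reconstruction at $x$ is the constant coefficient of a weighted least squares polynomial in the variable $(q-x)/\delta$. Here $\delta$ is a fixed multiple of the fill distance of the selected points. It is Lipschitz in these points and is at least $cN^{-1/d}$. Since the weight function is smooth, the Gram matrix $G$ and the right-hand side are bounded by $T^C$ and are $T^C$-Lipschitz in the data. The identity $G^{-1}-\tilde G^{-1}=G^{-1}(\tilde G-G)\tilde G^{-1}$ completes the proof.
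\end{proof}

The condition in (b) holds with a constant bound when $\delta$ is small and is a sufficiently large multiple of the fill distance, because the nodes near $x$ then form a norming set for the polynomials. Enumerating the grid sizes and the integers $\Lambda$ and $T$, with repetitions if necessary, gives one sequence of pairs to which Theorem \ref{thm:lower} applies and which contains both reconstructions.

\end{document}
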